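# The Lax Property and Smooth Lifting over the Invariants of a Compact Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact linear group has the *Lax property* if every polynomial curve in its orbit space comes from a polynomial curve of vectors. For symmetric matrices this property contains the Lax conjecture on hyperbolic polynomials. We show that a compact linear group has the Lax property exactly when every compactly supported $C^\infty$ curve in its orbit space has a $C^k$ lift for each finite $k$. If the orbits are connected and the invariants are freely generated, with largest degree $d$, then curves of Hölder–Zygmund class $d\alpha$ lift to class $\alpha$ for every $\alpha>1$, and the factor $d$ is optimal. Both results rest on a metric characterization of the curves that lift to class $\alpha$, valid whenever all slice representations have connected orbits.

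**Key words and phrases.** hyperbolic polynomial, invariance group, Lax conjecture, lifting over invariants, orbit space, singular value.

## 1 Introduction

Suppose a monic polynomial in $t$ has coefficients in $\mathbb R[s]$ and only real roots for each real $s$. By a theorem of Hanselka [13], it is the characteristic polynomial of a symmetric matrix over $\mathbb R[s]$. This contains the Lax conjecture on hyperbolic polynomials in three variables [14, 17]. By a theorem of Bony [5], a nonnegative $C^{2k}$ function of one variable is a sum of two squares of $C^k$ functions. Each theorem recovers a curve of vectors from a curve of invariants.

Bauschke, Güler, Lewis and Sendov [3, Sections 5–7] provide a common setting. They attach a compact invariance group to a complete hyperbolic polynomial. When the polynomial allows diagonalization, the orbits are the level sets of the eigenvalue map, and distances between orbits are distances between eigenvalue vectors. They transfer convexity and differentiability of functions along this map. We ask which *curves* can be transferred back along it, and we ask this for every compact group.

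Let $G$ be a closed group of orthogonal transformations of a Euclidean space $V$. Let $\sigma=(\sigma_1,\dots,\sigma_\nu)$ be a minimal system of homogeneous generators of the invariant polynomials, with degrees $d_i$ and largest degree $d$. A *curve* is a map $c:\mathbb R\to\sigma(V)\subseteq\mathbb R^\nu$, and a *lift* is a map $v:\mathbb R\to V$ with $\sigma\circ v=c$. We work with compactly supported curves. Local statements follow on replacing $c$ by $(\chi^{d_i}c_i)$ for a cutoff function $\chi$.

The lifting problem grew out of Bronshtein's theorem on the Lipschitz continuity of real roots [7]. Alekseevsky, Kriegl, Losik and Michor [1] obtained smooth lifts under a nonflatness condition. Without such a condition, Parusiński and Rainer [19] showed that $C^{d-1,1}$ curves have Lipschitz lifts and that $C^d$ curves have $C^1$ lifts. Twice differentiable lifts exist for sufficiently smooth curves when the representation is polar [16]; see also the survey [20]. In general one cannot go much further. For $G=\{\pm1\}$ acting on $\mathbb R$, a $C^\infty$ curve may have no $C^{1,\beta}$ lift for any $\beta>0$ [6].

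Our first theorem determines the groups for which lifts of all finite orders exist. Write $Z=\sigma(V_{\mathbb C})$ for the complex quotient.

**Theorem 1.1** For any compact $G$, the following are equivalent.

(i) Every compactly supported $C^\infty$ curve has a $C^k$ lift for each finite $k$.

(ii) Every polynomial curve has a polynomial lift (the *Lax property*).

(iii) Every holomorphic germ $(\mathbb C,0)\to Z$ has a holomorphic lift to $V_{\mathbb C}$.

The group is *coregular* if the $\sigma_i$ are algebraically independent. In that case we find the exact loss of smoothness in the Hölder–Zygmund scale $\Lambda^\alpha$.

**Theorem 1.2** Suppose $G$ is coregular with connected orbits, and $\alpha>1$. Then every compactly supported $\Lambda^{d\alpha}$ curve has a $\Lambda^\alpha$ lift. This fails if $d\alpha$ is replaced by any smaller positive exponent.

For $v\in V$, the stabilizer $G_v$ acts on the normal space $N_v$ to the orbit at $v$. We say $G$ has *connected slices* if all these actions, including the one at $v=0$, have connected orbits. Both theorems depend on the next one, which does not involve the choice of invariants.

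**Theorem 1.3** Suppose $G$ has connected slices, and $\alpha>1$. A compactly supported curve $c$ has a $\Lambda^\alpha$ lift if and only if there are constants $n$ and $K$ such that every bounded interval $I$ admits a polynomial $p_I:\mathbb R\to V$ of degree at most $n$ with
$$\operatorname{dist}(p_I(s),c(s))\le K|I|^\alpha\qquad(s\in I).$$

No compatibility between the polynomials $p_I$ is assumed. In the proof we continue them into the upper half-plane and glue them into an almost holomorphic section of a bundle. A stopping time argument makes the bundle flat outside a sparse set. It then has a bounded holomorphic frame, and in that frame the section restricts to the required lift.

Several ingredients come from elsewhere. Induction over slices is used in [1, 19], and the stopping time argument is a corona decomposition in the sense of [8]. Bounding a frame by a curvature potential is familiar from corona theory [24]. Smoothness is read off by Dyn'kin's method [10]. Matrix factorization was applied to determinantal representations in [12], and Lemma 7.1 adapts Artin's argument [2].

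### Notation

A compactly supported function belongs to $\Lambda^\alpha$ if on every bounded interval $I$ it is within $O(|I|^\alpha)$ of a polynomial of bounded degree. This is the usual Hölder class for noninteger $\alpha$ and the Zygmund class for integer $\alpha$.

We identify a point of $\sigma(V)$ with the corresponding orbit. The complexified group $G_{\mathbb C}$, with Lie algebra $\mathfrak g_{\mathbb C}$, consists of complex orthogonal maps of $V_{\mathbb C}$. Norms on $V_{\mathbb C}$ are Hermitian. With $w\cdot w$ the invariant bilinear square,
$$|w|^2=\operatorname{Re}(w\cdot w)+2|\operatorname{Im}w|^2.\tag{1}$$
We write $z=x+iy$. The word "bounded" and the constants $C$ are uniform in the intervals under consideration. A *domain* is a closed Jordan domain with smooth boundary.

## 2 Tools

### Orbits and slices

For the next two facts see [15, 18, 22] and [20, Section 5].

**Fact 2.1** (i) The set $Z$ is algebraic, and each fibre of $\sigma:V_{\mathbb C}\to Z$ contains exactly one closed $G_{\mathbb C}$-orbit.

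(ii) The vectors of least norm in a fibre, called *minimal*, form one $G$-orbit. The set of all minimal vectors is closed, semialgebraic and invariant under complex scalars. It contains $V$, and $\sigma$ is proper on it.

(iii) Over a smooth dense Zariski open set $Z_0\subseteq Z$, the map $\sigma$ is a fibre bundle whose fibres are single $G_{\mathbb C}$-orbits. This bundle deformation retracts onto the smooth subbundle of minimal vectors.

**Fact 2.2 (slices)** Let $v\in V$, $H=G_v$ and $N=N_v$.

(i) There are a neighbourhood $O$ of $\sigma(v)$ in $Z$ and an invariant neighbourhood $S$ of $v$ in $N_{\mathbb C}$ such that $G_{\mathbb C}\times_{H_{\mathbb C}}S\to\sigma^{-1}(O)$ is biholomorphic. This identifies $O$ with an open set in the complex quotient of $N_{\mathbb C}$.

(ii) On a complex ball about $v$ there are holomorphic algebraic maps $\gamma$ into $G_{\mathbb C}$ and $\psi$ into $N_{\mathbb C}$, real at real points, with $w=\gamma(w)\psi(w)$ and $\psi(v)=v$. For real $w,w'$ in this ball,
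$$\operatorname{dist}(\psi(w),H\psi(w'))\le C\operatorname{dist}(w,Gw').$$

(iii) The invariants of $H$ on $N$ are generated in degrees at most $d$. If $G$ has connected slices, so does $H$.

By *slice induction* we mean the following scheme. Split off the fixed space, and so assume $V^G=0$. Cover the unit sphere of $V$ by finitely many small balls as in (ii). Fix $\varepsilon>0$ so that the complex $10\varepsilon$-ball about each unit vector lies in one of them. The corresponding groups $H$ are proper subgroups of $G$. Compact Lie groups satisfy the descending chain condition, so we may assume the assertion for these groups.

Fix $\varepsilon_0>0$ so that the logarithm maps elements of $G_{\mathbb C}$ within $2\varepsilon_0$ of $1$ into $\mathfrak g_{\mathbb C}$.

**Lemma 2.3** Suppose $G$ has connected slices. There are finitely many semialgebraic maps $\kappa_j:V\times V\to G$, each minimizing $|\kappa_j(v,v')v'-v|$, with the following property. For every $B$ there is $L$ such that, for all $v,v'\in V$ and all $g\in G_{\mathbb C}$ with $\|g\|\le B$, we can write
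$$g=\kappa_j(v,v')\,g_1\cdots g_L,\qquad \|g_i-1\|\le\varepsilon_0,\qquad |g_iv'-v'|\le L|gv'-v|,$$
for some $j$ and some $g_i\in G_{\mathbb C}$.

**Proof.** *Step 1: two points $w,w'$ of an orbit are joined in it by a path of diameter at most $C|w-w'|$.* Use slice induction, with $|w|=1$. If $|w-w'|\ge\varepsilon$, any path in the connected orbit will do. Otherwise $\psi(w)$ and $\psi(w')$ lie in one $H$-orbit, at distance $O(|w-w'|)$. Join them by induction and apply $\gamma(w)$. Then move $\gamma(w)$ to $\gamma(w')$ along the image of the segment $[w,w']$.

*Step 2.* Cover $G$ by finitely many balls of diameter $\varepsilon_0$. Let $\kappa_j$ select a minimizer in the $j$th ball when there is one, and any minimizer otherwise.

Put $\delta=|gv'-v|$. Write $g=ub$ with $u\in G$, $b=\exp(i\xi)$ and $\xi\in\mathfrak g$. Since $\bar g=ub^{-1}$ and $v,v'$ are real, $|(b-b^{-1})v'|\le2\delta$. Diagonalizing the positive matrix $b$ gives $|ub^\tau v'-v|\le3\delta$ for $0\le\tau\le1$.

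By Step 1, join $uv'$ to a point of its orbit nearest to $v$, and lift this path to $G$. Altogether, a minimizer is joined to $g$ by a path on which $\|h\|\le B$ and $|hv'-v|\le C\delta$.

This path lies in a fixed compact set. Hence it contains a bounded number of points $h_1,\dots,h_L=g$, beginning at the minimizer, with $\|h_{i-1}^{-1}h_i-1\|\le\varepsilon_0$. Add a suitable $h_0=\kappa_j(v,v')$, put $g_i=h_{i-1}^{-1}h_i$, and enlarge $L$ if necessary. ■

### Algebraic functions

Semialgebraic selections from data of bounded complexity have bounded complexity, whatever the values of any real parameters [4]. A semialgebraic function of bounded complexity on an interval consists of a bounded number of branches of algebraic functions of bounded degree.

**Fact 2.4** An algebraic function $f$ of bounded degree has a *singular set* $S(f)\subset\mathbb C$ of bounded cardinality with these properties.

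(i) Off $S(f)$, every branch is holomorphic and satisfies $|f'|\le C|f|/\operatorname{dist}(z,S(f))$.

(ii) Suppose a branch is holomorphic on a disc of radius $2r$, and $D$ is the concentric disc of radius $r$. If $s\in D$ and $\operatorname{dist}(s,S(f))\ge\delta r$, then $\sup_D|f|\le C(\delta)|f(s)|$.

In particular, $\sup_D|f|$ is at most a constant times the supremum over any real subinterval of $D$ whose length is comparable to $r$.

**Proof.** We may assume $f$ is nonconstant. Let $S(f)$ consist of the branch points, zeros and poles of all branches. A branch takes each value a bounded number of times, so Bloch's theorem applied to $\log f$ gives (i). For (ii), choose a circle between the two radii and a segment from $s$ to it, both at distance comparable to $r$ from $S(f)$. Apply (i) along them, and then the maximum principle. ■

### Frames and rational points

**Fact 2.5** ([9]; [21, Chapter 8]) Suppose $G$ is connected, $U$ is a domain, and $a:U\to\mathfrak g_{\mathbb C}$ is smooth. There is a smooth $h:U\to G_{\mathbb C}$ with $\bar\partial h+ah=0$ and $h(\partial U)\subseteq G$.

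**Fact 2.6** Suppose $G$ is connected. Let $\mathbb K$ be the function field of a complex curve, or the field of meromorphic germs in one variable. Then every $\mathbb K$-point of $Z$ is the image of a $\mathbb K$-point of $V_{\mathbb C}$ with closed orbit.

**Proof.** The closed orbit in the fibre is unique, so it is defined over $\mathbb K$. These fields have cohomological dimension one. By the theorem of Steinberg and Springer [23, III.2.4], homogeneous spaces of connected linear groups over them have rational points. ■

## 3 Models

For a dyadic interval $I$, let $D_I$ be the open disc of radius $20|I|$ about its midpoint. Fix $\alpha>1$.

**Definition 3.1** A *model* for $c$ on $I$, of *accuracy* $K$, is a holomorphic algebraic map $q_I:D_I\to V_{\mathbb C}$, real on $\mathbb R$, with
$$\operatorname{dist}(q_I(s),c(s))\le K|I|^\alpha\qquad(s\in D_I\cap\mathbb R).$$
Given models on a family of intervals, $I$ is *wild* if $\sup_I|q_I-q_{I'}|>K|I|^\alpha$ for its parent $I'$ or for one of its two neighbours $I'$ of the same length. A family of intervals is *Carleson* if its members inside any dyadic $J$ have total length at most $C|J|$.

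**Proposition 3.2** Suppose $c$ has models of accuracy $K$ and bounded degree on all dyadic subintervals of $J_0$. Then it has models of accuracy $CK$ and bounded degree whose wild intervals form a Carleson family. Here intervals containing an endpoint of $J_0$ count as wild. The bounds depend only on $G$, $\alpha$ and the original degree bound.

**Proof.** We use slice induction. The $V^G$-components of the models approximate a single vector function, so they already agree to the required order. Assume $V^G=0$.

*Step 1: regular intervals.* Let $I^+$ be the ancestor $b$ generations above $I$, where $b$ is large. Call $I$ *regular* if $I^+\subseteq J_0$ and some nonzero $v\in V$ satisfies
$$K|I^+|^\alpha\le\varepsilon|v|,\qquad \operatorname{dist}(v,c(s))\le\varepsilon|v|\quad(s\in D_{I^+}\cap\mathbb R).$$
Every dyadic $J\subseteq I$ is then regular, with the same $v$.

By Fact 2.4, $|q_{J^+}|\le C|v|$ on the disc concentric with $D_{J^+}$ of half the radius. After multiplication by a constant element of $G$, the model $q_{J^+}$ is within $2\varepsilon|v|$ of $v$ at the midpoint of $J$. If $b$ is large, Cauchy's estimate puts it within $3\varepsilon|v|$ of $v$ throughout $D_J$.

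Apply the map $w\mapsto|v|\psi(w/|v|)$ to these models, and to the points of $c(s)$ near $v$. By Fact 2.2(ii), this gives a curve of $H$-orbits contained in the orbits $c(s)$, with models on all dyadic $J\subseteq I$. Below each maximal regular interval we use the models that the induction hypothesis provides for this curve. They are also models for $c$.

*Step 2: the other intervals.* Call a nonregular $I$ *null* if $\operatorname{dist}(0,c(s))\le LK|I|^\alpha$ on $D_I\cap\mathbb R$, where $L$ is large. Otherwise call it *exceptional*. Use the model $0$ on null intervals and keep the original model on exceptional ones.

We claim that the exceptional intervals form a Carleson family. The top two generations can be ignored. Let $I$ be exceptional, let $Q$ be the original model of its grandparent, and put $R=\sup_{D_I}|Q|$. Then $R\ge(L-4^\alpha)K|I|^\alpha$. By Fact 2.4 there is $E_I\subseteq I$, of measure at least $|I|/2$, on which $|Q|\ge R/C$.

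Let $s\in E_I$ and put $v=Q(s)$. For large $L$, the error of the model $Q$ is at most $\varepsilon|v|/2$. By Cauchy's estimate there is a bounded $b'$ such that every dyadic $J\ni s$ with $|J|\le2^{-b'}|I|$ is regular, with this $v$. Thus each $s$ lies in a bounded number of the sets $E_I$. Integrating over a dyadic interval proves the claim.

*Step 3.* Let $\mathcal W$ consist of the exceptional intervals, the intervals containing an endpoint of $J_0$, and the intervals counted as wild below the maximal regular intervals. The maximal regular intervals are disjoint, so $\mathcal W$ is Carleson.

Suppose $I$, its parent and its neighbours all lie outside $\mathcal W$. If $I$ is regular, it is not wild, by induction. Otherwise all four intervals are null, because a regular neighbour would contain an endpoint of its maximal regular interval. So every wild interval is a member of $\mathcal W$, or a child or neighbour of one. ■

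## 4 Gluing

**Theorem 4.1** Suppose $G$ has connected slices and $\alpha>1$. Suppose a compactly supported curve $c$ has models of bounded accuracy and degree on all dyadic intervals of length at most $1$. Then $c$ has a $\Lambda^\alpha$ lift.

**Proof.** The identity component of $G$ has the same orbits and also has connected slices, so assume $G$ is connected. Apply Proposition 3.2 to each unit interval. After increasing $K$, we may take $q_I=0$ when $|I|=1$ or when $c$ vanishes on $D_I\cap\mathbb R$. From now on, "wild" refers only to the inequality in Definition 3.1, for $|I|<1$. The wild intervals form a Carleson family and lie in a bounded set.

*Step 1: the inductive data.* Let $r_n=\theta^n$, where $\theta$ is a small power of $1/2$. Intervals of length $r_n$ have *level* $n$. For each $n\ge1$ and each pair $J,J'$ of consecutive intervals of level $n$, we shall construct:

- a disc $\Delta$ of radius $\rho r_n$, with real centre $x_\Delta$ within $r_n/4$ of the common endpoint;
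- a bounded holomorphic algebraic map $k:\Delta\to G_{\mathbb C}$ of bounded degree, $G$-valued on $\mathbb R$, with
$$|kq_{J'}-q_J|\le Cr_n^\alpha\quad\text{on }\Delta.\tag{2}$$

The points $x_\Delta$ cut $\mathbb R$ into one piece for each interval of level $n$. Level $0$ is a single piece, with model $0$. For $J$ of level $n$, let $\hat J$ be the interval of level $n-1$ whose piece contains the midpoint of $J$. For consecutive $J,J'$, put $\hat k=1$ if $\hat J=\hat J'$. Otherwise let $\hat k$ be the map attached to the pair $\hat J,\hat J'$.

The number $\rho$ and all degree bounds will be independent of $\theta$. We may therefore require $\theta<\rho/200$. Then $q_{\hat J}$ and $\hat k$ are defined on $D_J$.

*Step 2: comparing consecutive levels.* Call $J$ *quiet* if neither $J$ nor any dyadic ancestor of length at most $r_{n-1}$ is wild. If $J$ is quiet, put $h_J=1$. Otherwise choose a semialgebraic $h_J:D_J\cap\mathbb R\to G$ minimizing $|h_Jq_J-q_{\hat J}|$. In both cases
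$$|h_Jq_J-q_{\hat J}|\le Cr_n^\alpha\tag{3}$$
on $J$ and its two neighbours. In the quiet case this follows by summing over ancestors and using Fact 2.4.

Near the common endpoint of each pair $J,J'$, choose a disc $\Delta'$ with real centre and radius $\rho'r_n$. We require its double to avoid the break points of $h_J$ and $h_{J'}$. It must also avoid the singular sets of all their pieces, and those of the corresponding differences in (3). The number of these points is bounded, so $\rho'>0$ can be fixed.

Take the branch of $h_J$ on the disc at the left end of $J$. Continue it to the disc at the right end along a horizontal segment. We choose the height of the segment in $[\rho'r_n/4,\rho'r_n/2]$, at distance comparable to $r_n$ from the singular sets.

From now on $h_J$ denotes this continuation. By Fact 2.4(i), it satisfies (3) and $\|h_J\|\le B$ on both discs and near the segment, with $B$ independent of $\theta$. It need not be real on the right-hand disc.

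*Step 3: comparing neighbours.* On $\Delta'$ put
$$g=h_J^{-1}\,\hat k\,h_{J'}.$$
By (3), and by (2) at level $n-1$, we have $|gq_{J'}-q_J|\le Cr_n^\alpha$. At real points, $\|g\|\le B$.

If $g=1$ and $J$ is quiet, put $k=g_1=\dots=g_L=1$. Otherwise apply Lemma 2.3 at each real point, with $v=q_J$ and $v'=q_{J'}$, making all choices semialgebraically. This gives
$$g=k\,g_1\cdots g_L,\qquad k=\kappa_j(q_J,q_{J'}).$$

Choose $\Delta$ in the middle fifth of $\Delta'$ so that $j$ is constant on its real part, and so that its double avoids all break points and singular sets involved. Use Fact 2.4, and shrink $\Delta$ by a bounded factor. All the factors are then holomorphic and bounded near $\overline\Delta$, inequality (2) holds, and
$$\|g_i-1\|\le2\varepsilon_0,\qquad |(g_i-1)q_{J'}|\le Cr_n^\alpha.\tag{4}$$

Observe that $k$ is either $1$ or one of a fixed list of functions of the two models. Its degree and the constant in (2) therefore do not deteriorate from one level to the next. The constants $\rho'$, $B$, $L$ and $\rho$ are determined in that order, before $\theta$. This closes the induction.

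*Step 4: the bundle.* Join the horizontal segments of level $n$ within the discs $\Delta'$ to form a Lipschitz graph $\Gamma_n$. Arrange that its least height is $\rho r_n/4$, and that it has this height for $|x-x_\Delta|\le\rho r_n/2$.

Consider the region between $\mathbb R$ and $\Gamma_n$, together with a thin collar of $\Gamma_n$ of width comparable to $r_n$. Cover it by one chart for each $J$, with consecutive charts overlapping in $|x-x_\Delta|<\rho r_n/4$. The transition maps $k$ define a $G_{\mathbb C}$-bundle $E_n$ with fibre $V_{\mathbb C}$.

On the collar we identify $E_n$ with $E_{n-1}$. Away from the overlaps we use $h_J$, from chart $J$ to chart $\hat J$. Across an overlap we use
$$h_J\,k\,g_1^\tau\cdots g_L^\tau,\qquad g_i^\tau=\exp(\tau\log g_i),$$
from chart $J'$ to chart $\hat J$. Here $\tau=\tau(x)$ increases smoothly from $0$ to $1$. At $\tau=0$ this is $h_Jk$, and at $\tau=1$ it is $\hat kh_{J'}$, so the definitions agree. Since $g_i^\tau-1$ is a bounded matrix times $g_i-1$, (2)–(4) show that this map takes $q_{J'}$ to $q_{\hat J}+O(r_n^\alpha)$.

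Fix a last level $n_0$. Use $E_n$ between $\Gamma_n$ and $\Gamma_{n+1}$, and use $E_{n_0}$ down to $\mathbb R$. We obtain a bundle $E$ on the closed upper half-plane, whose transition maps lie in $G$ along $\mathbb R$.

A chart of level $n\ge1$ has diameter comparable to $r_n$. For $n<n_0$, its points also have height comparable to $r_n$. After rescaling by $r_n$, the transition maps are bounded in $C^3$, and the transported models agree to $O(r_n^\alpha)$ in $C^1$.

Take a partition of unity $\chi_J$ with the corresponding scaled bounds. Average the structures of the charts:
$$\bar\partial_E=\sum\chi_J\bar\partial_J,\qquad |\cdot|_E^2=\sum\chi_J|\cdot|_J^2,\qquad t=\sum\chi_Jq_J.$$
This makes $E$ a holomorphic $G_{\mathbb C}$-bundle with a Hermitian metric and a section $t$. Because $\bar\partial_Et=\sum\chi_J\bar\partial_J(t-q_J)$,
$$|\bar\partial_Et|\le C(y+r_{n_0})^{\alpha-1}.\tag{5}$$

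*Step 5: the curvature.* Call a pair $J,J'$ *active* if one member is not quiet, or if $\hat k\ne1$. For an inactive pair, all the maps constructed above equal $1$. So the curvature $F$ of $E$ vanishes outside the charts of members of active pairs. On the chart of $J$ it is $O(|J|^{-2})$.

The intervals that are not quiet form a Carleson family. A pair with $k\ne1$ causes $\hat k\ne1$ for just one pair of the next level, located at its point $x_\Delta$. Hence all other active pairs lie in chains of geometrically decreasing lengths, issuing from pairs with a member that is not quiet. Only a bounded number of chains can enter a given interval from larger scales. It follows that the members of active pairs form a Carleson family in a bounded set. In particular, $E$ is trivial near infinity.

Let $\mathcal G(z,w)=\log|(z-\bar w)/(z-w)|$, and let $x_J$ be the midpoint of $J$. Summing over members of active pairs,
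$$\iint\mathcal G(z,w)\|F(w)\|\,dA(w)\le C\sum_J\frac{y|J|}{(y+|J|+|x-x_J|)^2}\le C.\tag{6}$$
For the last inequality, the terms whose denominator is comparable to $(2^jy)^2$ contribute $O(2^{-j})$.

*Step 6: a bounded frame.* Since $G_{\mathbb C}/G$ is contractible, the $G$-structure on $\mathbb R\cup\{\infty\}$ extends smoothly over the half-plane, where it is trivial. After a Cayley transform, Fact 2.5 gives a holomorphic $G_{\mathbb C}$-frame $h$ of $E$ that is a $G$-frame on the boundary.

For a unit vector $e$, the function $\log|he|_E$ vanishes on the boundary, and its Laplacian is at least $-C\|F\|$. By (6), $\|h\|\le C$ in every chart, independently of $n_0$. The same bound holds for $h^{-1}=h^T$.

Thus $u=h^{-1}t$ is supported in a fixed compact set and is real on $\mathbb R$. It satisfies $\operatorname{dist}(u(s),c(s))\le Cr_{n_0}^\alpha$, and $\bar\partial u$ obeys the bound (5). Extend it by $u(\bar z)=\overline{u(z)}$, so that $u$ is the Cauchy transform of $\bar\partial u$. Letting $n_0\to\infty$ along a subsequence, we obtain an exact lift
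$$v(s)=\frac1\pi\iint\frac{\phi(z)}{s-z}\,dA(z),\qquad|\phi(z)|\le C|y|^{\alpha-1},$$
with $\phi$ compactly supported.

On an interval $|s-s_0|\le r$, the integral over $|z-s_0|\le2r$ is $O(r^\alpha)$. The remaining integral is within $O(r^\alpha)$ of its Taylor polynomial of degree $\lfloor\alpha\rfloor$. Hence $v\in\Lambda^\alpha$. ■

**Proof of Theorem 1.3.** Necessity is the definition of $\Lambda^\alpha$. For sufficiency, the polynomials $p_I$ supply models, and Theorem 4.1 applies. ■

## 5 Holomorphic lifts

**Lemma 5.1** If $G$ does not have connected slices, there is a polynomial curve whose germ at $z=i$ has no holomorphic lift.

**Proof.** Suppose $H=G_v$ has a disconnected orbit in $N_v$. Every component of $H$ contains an element of finite order. So there are $h\in H$ of order $m$ and a nonzero homogeneous $H^0$-invariant polynomial $f$ with $f\circ h=\omega f$ and $\omega\ne1$.

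Choose $a\in N_v$ with $f(a)\ne0$. Write $a=\sum_{j=0}^{m-1}a_j$, where $ha_j=e^{2\pi ij/m}a_j$, and put
$$b(z)=\frac{1+z^2}{2}\sum_j\bigl(w^ja_j+w^{-j}\bar a_j\bigr),\qquad w^m=\frac{z-i}{z+i}.$$
The branches of $b$ are permuted by $h$, are real on $\mathbb R$, and tend to $0$ at $\pm i$. Therefore $\sigma(v+b(z))$ is a polynomial curve.

Suppose its germ at $i$ lifts. By Fact 2.2(i), some holomorphic germ $b'$ in the complex slice has the same $H$-invariants as $b$. Then $f(b)=f(h'b')$ for some $h'\in H$, so $f(b)$ is single-valued near $i$. But $f(b)$ is not identically zero, and it is multiplied by $\omega$ on a circuit around $i$. ■

**Lemma 5.2** Suppose $G$ is connected. Let $T$ be a holomorphic map into $Z$, defined near a domain $U$, with $T(\partial U)\subseteq Z_0$. If all germs of $T$ on $U$ lift, then $T$ has a lift that is smooth on $U$, holomorphic inside, and minimal on $\partial U$.

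**Proof.** Only finitely many points of $U$ map outside $Z_0$. Choose holomorphic lifts on small disjoint discs about them. The domain retracts onto these discs joined by a tree of arcs, and the fibres over $Z_0$ are connected. So the lifts extend to a smooth lift $t$ on $U$. By Fact 2.1(iii) we can make $t$ minimal on $\partial U$.

Since $\sigma(t)$ is holomorphic, $\bar\partial t$ is tangent to the orbit of $t$. Hence $\bar\partial t+at=0$ for a smooth $\mathfrak g_{\mathbb C}$-valued $a$ that vanishes on the small discs. With $h$ from Fact 2.5, the required lift is $h^{-1}t$. ■

We say $T$ *almost lifts* on $U$ if it is a uniform limit of maps $\sigma\circ u$, with $u$ smooth on $U$, holomorphic inside, and minimal on $\partial U$.

**Proposition 5.3** Suppose $G$ is connected, and $T$ is a holomorphic map into $Z$ defined near a domain $U$. Then $T$ almost lifts in each of these cases:

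(i) $G$ is coregular;

(ii) $T$ is algebraic, and every holomorphic germ in $Z$ lifts.

**Proof.** (i) Here $Z=\mathbb C^\nu$. Let $Z_1$ be the image of the set where $d\sigma$ is surjective. It is Zariski open, and $\sigma$ has local sections over it.

Suppose its complement contains an irreducible hypersurface $\{f=0\}$. Some irreducible factor $g$ of $f\circ\sigma$ has a zero set dominating this hypersurface. Since $G$ is connected, $g$ transforms by a unitary character. Let $\bar g$ have the conjugate coefficients. Then $g\bar g$ is invariant, so $f\circ\sigma$ divides $g\bar g$.

If $g^2$ divided $f\circ\sigma$, then $\bar g$ would be proportional to $g$. The character would be trivial, and $f\circ\sigma$ would divide $g$, which is absurd. So $g$ is a simple factor. But then $d\sigma$ is surjective at a generic point of $\{g=0\}$, a contradiction.

Thus $\mathbb C^\nu\setminus Z_1$ has complex codimension at least two. For generic small $b\in\mathbb C^\nu$, the map $T+b$ takes $U$ into $Z_1$ and $\partial U$ into $Z_0$. Apply Lemma 5.2.

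(ii) By Fact 2.6, $T=\sigma(u_0)$ with $u_0$ meromorphic near $U$. Let $P$ be a nonzero polynomial vanishing to sufficiently high order at its poles. For $b\in V_{\mathbb C}$, the map $\sigma(u_0+Pb)$ is holomorphic, and it tends to $T$ as $b\to0$. For generic $b$ it lies in $Z_0$ off a discrete set. A small translation of the variable moves that set off $\partial U$. Apply Lemma 5.2. ■

**Corollary 5.4** If $G$ is coregular with connected orbits, then every holomorphic germ in $Z$ lifts, and $G$ has connected slices.

**Proof.** Pass to the identity component. The approximate lifts on a small disc are uniformly bounded, by Fact 2.1(ii) and the maximum principle. Apply Montel's theorem and Lemma 5.1. ■

## 6 The optimal loss

**Lemma 6.1** Let $v$ lie in a bounded subset of $V$, let $w$ be minimal, and suppose $|\sigma(w)-\sigma(v)|\le\eta^d$ with $\eta$ bounded. Then $\operatorname{dist}(w,Gv)\le C\eta$.

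**Proof.** We prove two statements about a point $p\in Z$ within $\eta^d$ of $\sigma(v)$:

(a) some $w'\in\sigma^{-1}(p)$ satisfies $|w'-v|\le C\eta$;

(b) every $w'\in\sigma^{-1}(p)$ with $|\operatorname{Im}w'|\le\eta$ satisfies $\operatorname{dist}(w',Gv)\le C\eta$.

They suffice, because by (1) a minimal vector has the smallest imaginary part in its fibre.

Use slice induction with the same $d$ throughout, as Fact 2.2(iii) permits. Let $L$ be large. If $|v|\le L\eta$, then $|p_i|\le C\eta^{d_i}$. Statement (a) then follows from homogeneity and Fact 2.1(ii), and (b) follows from (1).

Otherwise scale so that $|v|=1$. This replaces $\eta$ by the small number $C\eta/|v|$. By Fact 2.2(i), $p$ and $\sigma(v)$ correspond to points of a slice quotient at distance $O(\eta^d)$. For (a), apply induction and multiply by $\gamma(v)$.

For (b), $\sigma(\operatorname{Re}w')$ is near $\sigma(v)$, so after a rotation $w'$ is near $v$. Then $|\operatorname{Im}\psi(w')|\le C\eta$, and $\gamma(w')$ is within $C\eta$ of $G$. Apply induction to $\psi(w')$. ■

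**Proposition 6.2** Suppose $G$ is connected and coregular, and $0<\eta\le1$. Let $T:[-1,1]\to\mathbb R^\nu$ be a polynomial of degree at most $n$, bounded by $B$, and everywhere within $\eta^d$ of $\sigma(V)$. Then there is a $V$-valued trigonometric polynomial $p$ of degree at most $n$ such that, for all $\theta$ and all $v\in V$,
$$|\sigma(v)-T(\cos\theta)|\le\eta^d\quad\Longrightarrow\quad\operatorname{dist}(p(\theta),Gv)\le C(n,B)\,\eta.$$

**Proof.** Apply Proposition 5.3(i) on the unit disc to the polynomial map with components $\zeta^{nd_i}T_i((\zeta+\zeta^{-1})/2)$. Multiply the approximate lift by $\zeta^{-n}$. On the circle this gives a bounded function $w(\theta)$ with minimal values and no frequencies below $-n$, such that
$$|\sigma(w(\theta))-T(\cos\theta)|\le\eta^d.$$
By Lemma 6.1, $|\operatorname{Im}w|\le C\eta$.

Let $p$ be the part of $\operatorname{Re}w$ with frequencies in $[-n,n]$. Up to sign, $\operatorname{Re}w-p$ is the conjugate function of the part of $\operatorname{Im}w$ with the remaining frequencies. By M. Riesz's theorem, $\|w-p\|_{L^q}\le C_q\eta$ for $1<q<\infty$.

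Each $\theta$ is therefore within $\eta^d$ of a point $\theta'$ where $|w-p|\le C_q\eta^{1-d/q}$. Both $p$ and $T$ have bounded derivatives. Lemma 6.1, applied to $w(\theta')$, now proves the assertion with the constant $C_q\eta^{-d/q}$.

For fixed $n$ and $B$, the best constant in the assertion is a semialgebraic function of $\eta$. It is $O(\eta^{-\delta})$ for every $\delta>0$, so it is bounded. ■

**Proof of Theorem 1.2.** Pass to the identity component. Given a small dyadic $I$, identify $D_I$ with the unit disc. Approximate $c$ on its diameter by a polynomial $T$ of bounded degree, with error $O(|I|^{d\alpha})$. Proposition 6.2, with $\eta=C|I|^\alpha$, gives the model $p(\arccos z)$, which is holomorphic and algebraic of bounded degree. On the larger intervals use the model $0$. Corollary 5.4 and Theorem 4.1 produce the lift.

For sharpness, let $0<\beta<d\alpha$ and suppose $d_\nu=d$. Choose $v_0$ with $\sigma(v_0)$ interior to $\sigma(V)$. Put $\epsilon_j=2^{-j^2}$ and $\delta_j=\epsilon_j^{d/\beta}$. Take a smooth compactly supported $\chi$ that equals $\epsilon_j$ on the $j$th of a sequence of disjoint intervals, with lengths $2^{-j}$ and centres $s_j$.

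Let $\kappa$ be a bump function supported in $(-1,1)$, with $\kappa(0)=1$. For small $a>0$, and summing over large $j$, the curve
$$c(s)=\sigma(\chi(s)v_0)+a\sum_j\epsilon_j^d\,\kappa\!\left(\frac{s-s_j}{\delta_j}\right)(0,\dots,0,1)$$
lies in $\sigma(V)$ and in $\Lambda^\beta$. Its orbits at $s_j$ and $s_j+\delta_j$ are a fixed positive multiple of $\epsilon_j$ apart.

Choose $\ell_j$ with $\delta_j\ll\ell_j\ll\epsilon_j^{1/\alpha}$. On $|s-s_j|\le\ell_j$, a $\Lambda^\alpha$ lift would be within $o(\epsilon_j)$ of a polynomial of bounded degree and size $O(\epsilon_j)$. By Markov's inequality it would move by $o(\epsilon_j)$ between $s_j$ and $s_j+\delta_j$, a contradiction. ■

## 7 The Lax property

When the invariants satisfy relations, Taylor polynomials of $c$ need not lie in $Z$. The next lemma replaces them.

**Lemma 7.1** Let $c:\mathbb R\to Z$ be $C^\infty$ with compact support, and let $M>0$. For all sufficiently small $r$ and all real $x$, there is a uniformly bounded holomorphic algebraic map $T$ from the unit disc into $Z$ with
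$$|T(s)-c(x+rs)|\le r^M\qquad(-1<s<1).$$

**Proof.** Suppose this fails, with the bound $\sup|c|+1$, for pairs $(x_j,r_j)$ with $r_j\to0$. Fix a nonprincipal ultrafilter. All statements below hold for almost all $j$ with respect to it, and we write $r=r_j$. Put $c_j(s)=c(x_j+rs)$, and let $c_j^n$ be its Taylor polynomial of degree $n$.

*Step 1.* Let $\mathfrak p$ be the ideal of polynomials $f$ such that, for each $n$, $\sup_{[-1,1]}|f(c_j)|\le r^n$. If $f\notin\mathfrak p$, this supremum exceeds some $r^m$, while $f(c_j)$ is within $O(r^{m+1})$ of a polynomial of degree at most $m$. Norms of polynomials of bounded degree are multiplicative up to constants, so $\mathfrak p$ is prime.

Its variety $Y$ lies in $Z$. If $Y=\mathbb C^\nu$, a Taylor polynomial already gives a contradiction. Otherwise let $e$ be its codimension. Choose $f=(f_1,\dots,f_e)$ in $\mathfrak p$ with an $e\times e$ Jacobian submatrix $A$ whose determinant $\delta$ is not in $\mathfrak p$. Choose also $\varphi\notin\mathfrak p$ with $\{f=0,\ \varphi\ne0\}\subseteq Y$.

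*Step 2.* There is an $m$ such that, for every $n\ge m$, the function $\delta(c_j^n)$ is within $O(r^{m+1})$ on $|z|\le3$ of a polynomial of degree at most $m$ and norm at least $r^m/2$. Choose a disc of radius between $2$ and $3$ whose boundary stays away from the zeros of that polynomial.

By Rouché's theorem, $\delta(c_j^n)=WR$ on this disc. Here $W$ is monic of degree at most $m$, its zeros lie inside the disc and away from the boundary, and $|R|\ge r^m/C$.

Write $c_j^n=W^2Q+T_0$ with $\deg T_0<2\deg W$. Then $Q$ is bounded on the disc, and $W$ and $T_0$ have bounded coefficients. The conditions
$$W\mid\delta(T_0),\qquad W^2\mid f(T_0)$$
form a polynomial system in these coefficients, one of finitely many that do not depend on $n$. The first condition holds exactly, and the second holds up to $O(r^n)$.

By the Łojasiewicz inequality [4], there is an exact solution $(W',T_0')$ within $O(r^{\kappa n})$, where $\kappa>0$ is independent of $n$. Put $T_1=W'^2Q+T_0'$. For large $n$, the maximum principle gives $|\delta(T_1)/W'|\ge r^m/C$. Hence
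$$f(T_1)=\delta(T_1)^2g,$$
where $g$ is holomorphic and $g=O(r^{\kappa n-2m})$.

*Step 3.* Put $T=T_1+\delta(T_1)\operatorname{adj}(A(T_1))\,\xi$, changing only the $e$ coordinates that belong to $A$. By Taylor's formula, $f(T)=0$ follows from an equation
$$g+\xi+O(|\xi|^2)=0,$$
which is polynomial in $\xi$ with bounded holomorphic algebraic coefficients. The contraction principle gives a holomorphic algebraic solution $\xi=O(\sup|g|)$.

For large $n$, the map $T$ is within $r^M$ of $c_j$ on $[-1,1]$, and $\varphi(T)$ is not identically zero. So $T$ maps into $Y\subseteq Z$, a contradiction. ■

**Proof of Theorem 1.1.** By Lemma 5.1, each of (ii) and (iii) implies that $G$ has connected slices. Under either hypothesis we may therefore take $G$ connected.

"(iii)⇒(i)": Let $c$ be smooth and compactly supported, and fix $\alpha>1$. Fix a domain $U$ in the upper half of the unit disc with $[-\frac12,\frac12]\subset\partial U$. Lemma 7.1 and Proposition 5.3(ii) give a bounded holomorphic $u$ on $U$, minimal on $\partial U$, with
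$$|\sigma(u(s))-c(x+rs)|\le2r^M\qquad(|s|\le\tfrac12).$$
By Lemma 6.1, $\operatorname{dist}(u(s),c(x+rs))\le\eta:=Cr^{M/d}$. Put
$$e(z)=\frac1\pi\int_{-1/2}^{1/2}\frac{\operatorname{Im}u(s)}{s-z}\,ds.$$
Its $H^2$ norm is $O(\eta)$, and $q=u-e$ is real on the segment. By reflection, $q$ is holomorphic and bounded on a fixed disc about $0$.

Each real $s$ near $0$ is within $\eta$ of a point where $|e|\le C\eta^{1/2}$. By Lemma 6.1, the orbits $c$ vary Hölder continuously with exponent $1/d$. So for large $M$ we have $\operatorname{dist}(q(s),c(x+rs))\le Cr^{2\alpha}$.

For $|s|\le r$, replace $q$ by its Taylor polynomial of degree $\lceil2\alpha\rceil$. This verifies the condition of Theorem 1.3 on all intervals of length $2r^2$ with $r$ small. On longer intervals the zero polynomial serves. Since $\alpha$ is arbitrary, (i) follows.

"(i)⇒(ii)": Let $T$ be a polynomial curve with $\deg T_i\le nd_i$. The curves $T^\epsilon_i(s)=\epsilon^{nd_i}T_i(s/\epsilon)$ have bounded coefficients for $0<\epsilon\le1$. Let $\mu(\epsilon)$ be the infimum of the $C^{n+1}$ norms of their lifts on $[-1,1]$.

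Suppose $\mu(\epsilon)\to\infty$ as $\epsilon\to0$. Choose $\epsilon_j$ with $\mu(\epsilon_j)\ge j2^{j^2}$. Cut off $T^{\epsilon_j}$ outside a neighbourhood of $[-1,1]$, and scale its orbits by $2^{-j^2}$. Transplant these curves to disjoint intervals of lengths $2^{-j}$ in a bounded set. The resulting $C^\infty$ curve has no $C^{n+1}$ lift, contrary to (i).

So along a sequence $\epsilon\to0$ there are lifts $v_\epsilon$ bounded in $C^{n+1}$. The maps $\epsilon^{-n}v_\epsilon(\epsilon s)$ lift $T$ on $[-1/\epsilon,1/\epsilon]$. They are locally bounded because $\sigma$ is proper, and their derivatives of order $n+1$ are $O(\epsilon)$. A subsequence converges to a polynomial lift.

"(ii)⇒(iii)": Let $T$ be a holomorphic germ in $Z$, based at $z=i$. By Fact 2.6 it has a meromorphic lift $u$. Hermite interpolation at $\pm i$ gives a real rational map $\tilde u$, with finite poles only at $\pm i$, that agrees with $u$ to any prescribed order.

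When this order is high, $\sigma(\tilde u)$ has no pole at $i$, and by symmetry none at $-i$. It is therefore a polynomial curve, and it has a polynomial lift. Thus the system $\sigma(w)=T$ has holomorphic solutions modulo every power of $z-i$. By Greenberg's theorem [11], a polynomial system over the ring of holomorphic germs in one variable with this property has an exact solution. ■

## 8 Examples

### 8.1 Hyperbolic polynomials

The action of $O(m)$ on the real symmetric $m\times m$ matrices is coregular with connected orbits, and $d=m$. Let $\alpha>1$. A curve of monic real-rooted polynomials of degree $m$ with $\Lambda^{m\alpha}$ coefficients is therefore locally the characteristic polynomial of a $\Lambda^\alpha$ curve of symmetric matrices. For $m=2$ this is a Hölder–Zygmund form of Bony's theorem.

The same holds for the adjoint action of the connected group $K$ on $\mathfrak p$, for any Cartan decomposition $\mathfrak k\oplus\mathfrak p$ of a real semisimple Lie algebra. There $d$ is the largest degree of the restricted Weyl group.

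### 8.2 Singular values

For $n>m$, the action of $O(n)\times O(m)$ on real $n\times m$ matrices is coregular with connected orbits. Its invariants are generated by the coefficients of the hyperbolic polynomial $\det(t^2I-X^TX)$ of [3, Section 7.3]. The optimal factor is $d=2m$.

With $O(n)$ acting alone we have $d=2$. So for $\alpha>1$, every $\Lambda^{2\alpha}$ curve of positive semidefinite $m\times m$ matrices is locally $X^TX$, with $X$ of size $(m+1)\times m$ and class $\Lambda^\alpha$.

### 8.3 Matrices of bounded rank

Let $U(k)$ act on complex $k\times m$ matrices, with $k<m$. This action is not coregular, since $Z$ is the variety of $m\times m$ matrices of rank at most $k$. The Smith normal form verifies Theorem 1.1(iii). So a $C^\infty$ curve of positive semidefinite Hermitian matrices of rank at most $k$ is locally $X^*X$, where $X$ has $k$ rows and any prescribed finite order of smoothness.

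### 8.4 Several Hermitian matrices

Let $U(m)$ act on tuples of Hermitian matrices by simultaneous conjugation. The invariants are generated by traces of words. By Fact 2.6, a germ in $Z$ comes from a semisimple tuple of meromorphic matrices, all of whose words have holomorphic traces.

The trace form is nondegenerate on the algebra that this tuple generates. Hence the words span a finitely generated module over the ring of holomorphic germs, and the tuple preserves a lattice. In a basis of that lattice the tuple is holomorphic. So Theorem 1.1(i) holds for tuples of any length.

### 8.5 A connected group without the Lax property

Let the circle act on $\mathbb C^2$ with weights $1$ and $2$. The stabilizer of $(0,1)$ has order two and acts nontrivially on the slice. By Lemma 5.1 and Theorem 1.1, there is a $C^\infty$ curve with no $C^k$ lift for some finite $k$. Thus coregularity cannot be dropped from Theorem 1.2.

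**Open Problem 8.1** Suppose $G$ has the Lax property but is not coregular. Does the conclusion of Theorem 1.2 still hold with the factor $d$? The proof of Theorem 1.1 gives no such bound.
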